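# Global shadow estimation with optimal nearest-neighbor circuits, or with no entangling gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow phase shadows estimate stabilizer-state fidelities in constant depth. They use all-to-all gates, feedforward and $O(n\log(n/\epsilon))$ auxiliary qubits, and have bias $\epsilon$ and sub-exponential variance. We improve this result in two directions. First, on a $\nu$-dimensional lattice with $\kappa n$ qubits, the optimal depth for global shadow estimation is $\Theta(1+(\kappa^{1-\nu}\log n)^{1/\nu})$. Constant depth therefore costs $\Theta(n\log n)$ qubits in two dimensions and $\Theta(n\sqrt{\log n})$ in three. The protocol needs no feedforward, is unbiased, and has variance at most $(3+o(1))\operatorname{tr}O^2$ for every observable $O$. The lower bound holds even for stabilizer fidelities, biased estimators and circuits with feedforward. Second, if measurement bases may depend on earlier shots, no entangling gates or auxiliary qubits are needed. All stabilizer fidelities of an arbitrary state can then be estimated from $n^2\,\mathrm{poly}(1/\epsilon)$ shots of single-qubit Pauli measurements, although our rule for choosing the bases takes exponential classical time.

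## I. Introduction

Code states, graph states and GHZ states are usually assessed through their fidelity with a stabilizer target. If the target is known beforehand, single-qubit measurements suffice [5]. Classical shadows allow it to be chosen after the experiment [6], but their standard form requires a global random Clifford circuit.

Much work has gone into making this circuit cheaper. Gluing small random unitaries gives logarithmic depth on a line [7]. Cho, Oh and Kim proved that such circuits admit an unbiased estimator with variance $O(\operatorname{tr}O^2)$, and asked for the optimal trade-off among connectivity, auxiliary qubits and depth [3]. Du, Cheng and Ma obtained approximate designs, and hence biased shadows, in depth $O((\log(n/\epsilon))^{1/\nu})$ on lattices without auxiliary qubits [4]. That depth is optimal in $n$ for designs in their setting [4, 8]. Constant-time designs in two dimensions are known with $n\,\mathrm{polylog}\,n$ qubits and a weaker notion of error [9].

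Zhang, You, Qin, Li, Eisert and Zhou reached constant depth for stabilizer fidelities with their *shallow phase shadows* (SPS) [1]. A companion work gives constant variance for all pure targets with the same resources [2]. Both protocols are biased and use long-range gates. We therefore ask: *how much connectivity and auxiliary space does global shadow estimation need?*

We answer this for every lattice of dimension at least two when the measurements are fixed in advance. We then show that feedback between shots removes the need for both resources.

## II. Overview of main results

Depth counts layers of two-qubit gates. A protocol is *non-adaptive* if the measurement in one shot does not depend on the outcomes of other shots. Feedforward within a shot is allowed, so SPS is non-adaptive. On a lattice, the protocol may choose which sites to occupy and where to place the $n$ data qubits.

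**Theorem 1 (Optimal shadows on lattices).** *Fix $\nu\ge2$, let $n$ be large, and allow $\kappa n$ qubits on $\mathbb Z^\nu$, where $\kappa\ge1$. Put $d_*=1+(\kappa^{1-\nu}\log n)^{1/\nu}$.*

- *There is an efficiently sampled nearest-neighbor Clifford circuit of depth $O(d_*)$, measured only at the end, with an estimator satisfying*
$$\mathbb E\hat\rho=\rho,\qquad \operatorname{Var}[\operatorname{tr}(O\hat\rho)]\le(3+O(1/n))\operatorname{tr}O^2$$
*for all states $\rho$ and Hermitian $O$. For a stabilizer-state observable, post-processing takes expected polynomial time.*
- *Suppose a non-adaptive nearest-neighbor protocol uses at most $e^{\sqrt n}$ shots and estimates any one stabilizer fidelity, named afterwards, within $1/3$ with probability $2/3$. Then its depth is $\Omega(d_*)$.*

**Theorem 2 (Zero-depth shadows).** *Let $\rho$ be any $n$-qubit state and $\epsilon\in(0,1)$. There is a calibration procedure using $n^2\,\mathrm{poly}(1/\epsilon)$ shots of single-qubit Pauli measurements on $\rho$, in $2\lceil\log_2n\rceil+2$ rounds. With probability at least $1-2^{-n}$, it outputs a distribution of product Pauli bases such that:*

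- *for every stabilizer state $\psi$, one shot gives an estimator of $\langle\psi|\rho|\psi\rangle$ with bias at most $\epsilon$ and modulus at most $\mathrm{poly}(1/\epsilon)$;*
- *this estimator is computable in time $\mathrm{poly}(n,1/\epsilon)$.*

There are $2^{O(n^2)}$ stabilizer states. By Hoeffding's inequality, another $n^2\,\mathrm{poly}(1/\epsilon)$ shots determine all their fidelities within $2\epsilon$.

| Protocol | Connectivity | Depth | Auxiliary qubits | Observables | Bias |
|---|---|---|---|---|---|
| SPS [1] | all-to-all | $O(1)$ | $O(n\log(n/\epsilon))$ | stabilizer | $\epsilon$ |
| SPS [1] | all-to-all | $O(\log(n/\epsilon))$ | $0$ | stabilizer | $\epsilon$ |
| Theorem 1 | $\mathbb Z^\nu$ | $O(1)$ | $\Theta(n(\log n)^{1/(\nu-1)})$ | all | $0$ |
| Theorem 1 | $\mathbb Z^\nu$ | $\Theta((\log n)^{1/\nu})$ | $0$ | all | $0$ |
| Theorem 2 (adaptive) | none | $0$ | $0$ | stabilizer | $\epsilon$ |

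Theorem 1 strengthens both parts of the main theorem of Ref. [1] within the same model, and answers the question of Ref. [3] for lattices. Its constant-depth upper bound for $\nu=2$ could also be derived, with a larger variance constant, from Ref. [3] and gate teleportation. The full trade-off needs the circuits constructed below.

Theorem 2 has costs that Theorem 1 does not. The calibration depends on $\rho$ and uses $2^{O(n^2)}\mathrm{poly}(1/\epsilon)$ classical time, and the polynomials in $1/\epsilon$ have large degree. The closest earlier results concern learning. Exact stabilizer states can be learned with single-qubit measurements [10], noise-tolerant learners use entangling measurements [11, 12], and Ref. [13] gives a local search driven by Pauli measurements. Theorem 2 makes no assumption on $\rho$ and covers all targets at once.

Section III describes the lattice protocol and Section IV the zero-depth protocol. The proofs are in the appendices.

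## III. Circuit ensemble and implementation

### A. The two-layer phase ensemble

Call a random diagonal Clifford gate $\theta$ *3-uniform* if its diagonal entries satisfy
$$\mathbb E\prod_{j=1}^3\theta(x_j)\overline{\theta(y_j)}=\mathbf 1\big[\{x_1,x_2,x_3\}=\{y_1,y_2,y_3\}\text{ as multisets}\big].\tag{1}$$
The *dense phase gate* applies a uniform power of $\operatorname{diag}(1,i)$ to each qubit and a $CZ$ to each pair with probability $1/2$, all independently. It is 3-uniform [14, Proposition 1].

Divide the qubits into $g\ge2$ consecutive blocks of Hilbert-space dimensions $q_i\ge n^4$. A *window* is a pair of consecutive blocks. Take independent 3-uniform gates $\theta_i$ on the blocks and $\theta_{i,i+1}$ on the windows, and put
$$U=H^{\otimes n}\,\Theta\,C,\qquad \Theta=\prod_i\theta_{i,i+1},\qquad C=H^{\otimes n}\bigotimes_i\theta_i .$$
Alternating Hadamard and diagonal layers is an idea from Refs. [4, 15], and overlapping patches come from Ref. [7].

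### B. The estimator and its guarantees

Let $D=2^n$. For a set $S$ of blocks, write $q(S)=\prod_{i\in S}q_i$, and let $S^+$ consist of $S$ and its neighbors.

Let $P$ be a Pauli string acting nontrivially on exactly the blocks in $S$. Call $P$ *regular* if $CPC^\dagger$ is non-diagonal on every block of $S$. From the outcome $\mathbf b$ we form
$$\hat\rho=\frac1D\sum_{P\text{ regular}}\frac{\langle\mathbf b|UPU^\dagger|\mathbf b\rangle}{\lambda_P}\,P,\qquad \lambda_P=\frac1{q(S^+)}\prod_{i:\,P_i\text{ non-diagonal}}\Big(1-\frac1{q_i}\Big).\tag{2}$$
Discarding the irregular strings is what makes the third moment tractable.

**Proposition 1 (Performance).** *The estimator (2) has the mean, variance and post-processing time stated in Theorem 1.*

### C. Synthesis and optimality

To build a 3-uniform gate, we apply small random phases to the symbols of a polynomial code, as in the hash functions of Ref. [16]. The symbols are computed in place, in a constant number of invertible pieces. Gate teleportation [17], used for shadows in Ref. [18], then converts time into thickness along one lattice axis.

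**Proposition 2 (Synthesis).** *For a suitable choice of blocks and 3-uniform gates, the measurement after $U$ can always be realized on at most $\kappa n$ sites of $\mathbb Z^\nu$ in depth $O(d_*)$, without feedforward.*

**Proposition 3 (Lower bound).** *Consider a non-adaptive protocol of depth at most $d$, where $d\ge1$, on at most $\kappa n$ sites. Allow arbitrary nearest-neighbor gates, auxiliary qubits in product states, single-qubit measurements and resets, and global feedforward. The fidelity task of Theorem 1 requires at least*
$$\tfrac16\exp\!\big(n\,2^{-c_\nu d^\nu\kappa^{\nu-1}}\big)$$
*shots, where $c_\nu$ depends only on $\nu$.*

The proof combines the area law for circuits with feedforward [19] with GHZ-type states in unknown local bases. Such states also illustrate the role of adaptivity in Ref. [20].

Propositions 1–3 prove Theorem 1. At depth zero the auxiliary qubits do not interact with the data, so the case $d=\kappa=1$ gives a lower bound of $e^{\Omega(n)}$ shots. In particular, the adaptivity in Theorem 2 is necessary.

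## IV. The zero-depth protocol

### A. Partial stabilizer groups

Identify unsigned Pauli strings with the symplectic space $\mathbb F_2^{2n}$, and let $L(\psi)$ be the stabilizer space of $\psi$. For subspaces define
$$\operatorname{dist}(A,B)=\dim(A+B)-\dim(A\cap B).$$
This metric counts the one-dimensional extensions and restrictions needed to pass from $A$ to $B$. It does not increase when the same subspace is added to both.

A *frame* chooses one Pauli axis per qubit, which we relabel $Z$. For $I\subseteq[n]$, let $\mathcal Z_{\bar I}$ be the $Z$-strings supported outside $I$. Put
$$M_I=\mathcal Z_{\bar I}^\perp,\qquad L_I(\psi)=L(\psi)\cap M_I .$$
Let $\Pi_I(\psi)$ project onto the joint eigenspace of $L_I(\psi)$ containing $\psi$. Taking symplectic complements gives
$$\dim L_I(\psi)=|I|+\dim(L(\psi)\cap\mathcal Z_{\bar I}),\qquad \dim(L_I(\psi)+\mathcal Z_{\bar I})=n.\tag{3}$$
Hence $\Pi_I(\psi)=\sum_z\Pi_z\otimes|z\rangle\langle z|$, where $z\in\{0,1\}^{\bar I}$ and each $\Pi_z$ has rank at most one. For a set $F$ of such strings, $1_F$ denotes the projector onto $z\in F$.

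Call $\psi$ *heavy* if $\langle\psi|\rho|\psi\rangle\ge\epsilon$. Set
$$r=\lfloor8/\epsilon\rfloor,\qquad k=\lceil26+8\log_2(1/\epsilon)\rceil,\qquad K=12k+6 .$$
There may be exponentially many heavy states, so we keep a short list of subspaces that approximates all their partial groups. We alternately enlarge $I$ and prune the list, in the spirit of Goldreich–Levin decoding [21]. Each pruning restores the approximation radius to $k$, so errors do not accumulate.

**Lemma 1 (Local estimation).** *Let $A\subseteq M_I$ be isotropic, $\eta\in(0,1)$ and $\delta=\eta^22^{-K-2}$. With probability at least $1-\zeta$, one round of $O(\delta^{-2}(n+\log(1/\zeta)))$ shots yields a distribution of product Pauli bases with the following property. For every $F$ and every $\psi$ with $\operatorname{dist}(L_I(\psi),A)\le K$, one shot estimates $\operatorname{tr}[\rho\,\Pi_I(\psi)1_F]$ with bias at most $\eta$ and modulus at most $2^{K+2}\delta^{-2}$.*

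**Lemma 2 (Pruning).** *Let $\mathcal A$ be a set of projectors of the form $\Pi_I(\psi)$. It determines at most $(|\mathcal A|+1)^{r+1}$ tests $\Pi1_F$, with $\Pi\in\mathcal A$, for which the following holds. Given their expectation values within $\epsilon/8$, one can select at most $r$ members of $\mathcal A$ so that every heavy $\psi$ with $\Pi_I(\psi)\in\mathcal A$ has $L_I(\psi)$ within distance $k$ of the group of a selected member.*

**Lemma 3 (Frames and merging).**

*(i) Each subspace $A$ of $Z$-strings determines a new frame such that, if $\operatorname{dist}(L_\emptyset(\psi),A)\le k$ in the old frame, then $\dim L_\emptyset(\psi)\le k$ in the new one.*

*(ii) Suppose $\dim L_\emptyset(\psi)\le k$, and let $I,I'$ be disjoint. Let $A\subseteq M_I$ and $A'\subseteq M_{I'}$ be within distance $k+1$ of $L_I(\psi)$ and $L_{I'}(\psi)$. Then the radical $(A+A')\cap(A+A')^\perp$ is within distance $K$ of $L_{I\cup I'}(\psi)$.*

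### B. The algorithm

1. Measure in the computational basis. Apply Lemma 2 to all projectors $\Pi_\emptyset(\psi)$, and use Lemma 3(i) to obtain at most $r$ frames.
2. In each frame, take a balanced binary tree on the qubits. Give each leaf the list consisting of the zero subspace.
3. At each internal node $I$, form the at most $r^2$ radicals of sums of one member from each child's list. Let $\mathcal A$ contain all $\Pi_I(\psi)$ whose groups are within distance $K$ of one of them. Estimate the tests of Lemma 2 using Lemma 1 with $\eta=\epsilon/16$. The selected groups form the list at $I$.
4. Apply Lemma 1, with $I=[n]$ and $\eta=\epsilon$, to every group in the root lists. This gives at most $r^2$ measurement *tracks*. Output their uniform mixture.

Given a target $\psi$, use a track whose group is within distance $k$ of $L(\psi)$. If there is none, return zero. Choosing the track afterwards by a rank computation extends the second-look principle of Ref. [1].

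## V. Discussion

For non-adaptive readout on a lattice, the relevant resource is $d^\nu\kappa^{\nu-1}$. Below a constant multiple of $\log n$, even a rough estimate of one stabilizer fidelity is out of reach. Above a larger multiple, every observable can be estimated with the global Clifford variance bound.

Feedback between shots removes this threshold for stabilizer targets. By linearity, the zero-depth data also estimate every $O=\sum_jc_j|\psi_j\rangle\langle\psi_j|$, with stabilizer states $\psi_j$, within $2\epsilon\sum_j|c_j|$. This covers targets with polynomial robustness of magic. We do not know whether the calibration can be done in polynomial classical time.

# Supplementary material

## Appendix A: Proof of Proposition 1

Write $x\sim y$ if two tuples of strings agree as multisets on every window. For $t\le3$, Eq. (1) gives
$$\mathbb E_\Theta\sum_{\mathbf b}\prod_{j=1}^t\langle\mathbf b|H^{\otimes n}\Theta X_j\Theta^\dagger H^{\otimes n}|\mathbf b\rangle=D^{1-t}\sum_{x\sim y}\prod_j(X_j)_{x_jy_j}.\tag{A1}$$
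The signs depending on $\mathbf b$ cancel because $x\sim y$ implies $\sum_jx_j=\sum_jy_j$. The same identity holds for $\theta_i$ on one block, with $q_i$ in place of $D$.

### 1. Estimation bias

For fixed $U$, the mean of $\langle\mathbf b|UPU^\dagger|\mathbf b\rangle$ is $\operatorname{tr}(\rho P)$ if $UPU^\dagger$ is diagonal, and zero otherwise. The indicator of this event is $D^{-1}\sum_{\mathbf b}\langle\mathbf b|UPU^\dagger|\mathbf b\rangle^2$.

Fix $C$ for which $P$ is regular, and use (A1) with $X_1=X_2=CPC^\dagger$. In a nonzero term, $x_1+y_1=x_2+y_2$ is a fixed string, nonzero exactly on the blocks of $S$. The condition $x\sim y$ then says that $x_2=y_1$ on $S^+$. There are $D^2/q(S^+)$ such terms, each equal to one. So $UPU^\dagger$ is diagonal with probability $1/q(S^+)$.

The same calculation on one block shows that $C$ makes a non-diagonal $P_i$ diagonal with probability $1/q_i$. A diagonal non-identity $P_i$ always becomes non-diagonal. Thus $\lambda_P$ is the probability that $P$ is regular and $UPU^\dagger$ is diagonal, and $\mathbb E\hat\rho=\rho$.

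### 2. Estimation variance

Divide each Pauli coefficient of $O$ by the product of factors $1-1/q_i$ in (2). Write the result as $\sum_SO_S\otimes\mathbb 1$, where $O_S$ acts on $S$ and has zero partial trace on each block of $S$. With $\alpha_S=q(S^c)^{1/2}\|O_S\|_2$, orthogonality gives
$$\sum_S\alpha_S^2\le(1-n^{-4})^{-2n}\operatorname{tr}O^2.\tag{A2}$$
Let a superscript $C$ denote conjugation by $C$. By (A1), $\hat o=\operatorname{tr}(O\hat\rho)$ satisfies
$$\mathbb E\hat o^2=\sum_{S,T}\frac{q(S^+)q(T^+)}{D^2}\,\mathbb E_C\sum\rho^C_{aa'}\,(O^C_S\otimes\mathbb 1)_{cc'}\,(O^C_T\otimes\mathbb 1)_{ee'}.\tag{A3}$$
The inner sum is over $(a,c,e)\sim(a',c',e')$, with $c_i\ne c_i'$ exactly for $i\in S$ and $e_i\neq e_i'$ exactly for $i\in T$.

**Window labels.** On a window meeting both $S$ and $T$, only three matchings are possible:
$$\tau:(a,c,e)=(a',e',c'),\qquad\sigma:(a,c,e)=(c',e',a'),\qquad\sigma':(a,c,e)=(e',a',c').$$
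The last two exclude each other. The multiset indicator is therefore $\tau+\sigma+\sigma'-\tau\sigma-\tau\sigma'$, and we call these five terms *labels*.

Every other window has one label. It imposes $(a,c)=(c',a')$ if the window meets only $S$, and $(a,e)=(e',a')$ if it meets only $T$. If it meets neither, the label imposes $a=a'$ and is also called $\tau$.

For fixed $S$, $T$ and labels, the sum and the average in (A3) factor into a tensor product of multilinear forms, one per block.

**Unit forms.** Write $\rho,X,Y$ for the arguments on one block coming from $\rho,O_S,O_T$. When both $X$ and $Y$ are present, the *basic forms* are $\operatorname{tr}\rho\operatorname{tr}(XY)$, $\operatorname{tr}(\rho XY)$ and $\operatorname{tr}(\rho YX)$. Otherwise the basic form is $\operatorname{tr}(\rho X)$, $\operatorname{tr}(\rho Y)$ or $\operatorname{tr}\rho$.

A *unit form* is a convex combination of signed basic forms, each preceded by a unitary conjugation of $\rho$ and by linear Hilbert–Schmidt contractions of $X$ and $Y$. This allows dephasing $\rho$ and deleting the diagonal of $X$ or $Y$.

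Any tensor product of unit forms has modulus at most $\|O_S\|_2\|O_T\|_2$. Indeed, by convexity it suffices to treat basic forms and $\rho=|u\rangle\langle u|$. This gives a closed network of the four tensors $u,\bar u,O_S,O_T$, none contracted with itself. Repeated use of Cauchy–Schwarz bounds it by the product of their 2-norms.

**Block weights.** Attach to block $i$ a factor $q_i^{-1}$ for each of $i\notin S^+$ and $i\notin T^+$. This accounts for the prefactor in (A3). Also attach $q_i^{-1/2}$ for each of $i\notin S$ and $i\notin T$, which converts $\|O_S\|_2\|O_T\|_2$ into $\alpha_S\alpha_T$. The block has *weight at most $w$* if its form, with these factors, is $w$ times a unit form. Write $q=q_i$.

*Case 1: $i\notin S\cup T$.* Every label forces $a_i=a_i'$. If $i\notin S^+$, the index $c_i$ is free and cancels its factor $q^{-1}$. Otherwise it is tied to $a_i$ or $e_i$. The same holds for $e_i$ and $T^+$. A further free index $c_i=e_i$ can remain only if all windows through $i$ have label $\tau$. The weight is at most $1$ in that case and at most $1/q$ otherwise.

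*Case 2: $i\in S\setminus T$, or symmetrically.* The labels either contradict $c_i\ne c_i'$ or force $(a_i,c_i)=(c_i',a_i')$. The index $e_i$ is free only if $i\notin T^+$. So the form is zero or $\operatorname{tr}(\rho^CX^C)$ with the diagonal of $X^C$ deleted. The weight is at most $q^{-1/2}$.

*Case 3: $i\in S\cap T$.* If all windows through $i$ have the same label from $\{\tau,\sigma,\sigma'\}$, the weight is at most $1$. Otherwise at least two matchings are imposed. Up to exchanging $X$ and $Y$, the form is then zero or
$$\mathbb E_C\sum_{a\ne c}\rho^C_{aa}X^C_{ca}Y^C_{ac}=\mathbb E_C\sum_a\rho^C_{aa}(YX)^C_{aa}-\mathbb E_C\sum_a\rho^C_{aa}X^C_{aa}Y^C_{aa}.$$
By the one-block version of (A1), the first term is
$$q^{-1}\Big[\operatorname{tr}\rho\operatorname{tr}(YX)+\operatorname{tr}(\rho YX)-\sum_a\rho_{aa}(YX)_{aa}\Big],$$
which has weight at most $3/q$. The second is $q^{-2}\sum\rho_{aa'}X_{cc'}Y_{ee'}$, summed over equal multisets. Its parts with $c=c'$ or $e=e'$ vanish because $X$ and $Y$ are traceless. The rest expands into the five labels, each a unit form. The total weight is at most $3/q+5/q^2\le q^{-1/2}$.

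**Summation.** Call block $i$ *rigid* if $i\notin S\triangle T$ and all its windows have the same label from $\{\tau,\sigma,\sigma'\}$. By Cases 1–3, rigid blocks have weight at most $1$ and all others at most $n^{-2}$. Hence
$$\mathbb E\hat o^2\le\sum_{S,T}\Gamma_{ST}\,\alpha_S\alpha_T,\qquad\Gamma_{ST}=\sum_{\text{labelings}}n^{-2|W|},$$
where $W$ is the set of non-rigid blocks.

Given $S$ and $W$, there are at most $2^{|W|}$ choices of $T$. Labels change only at blocks in $W$, so each $T$ admits at most $5^{|W|+1}$ labelings, and at most three if $W=\emptyset$. Every row sum of the symmetric nonnegative matrix $\Gamma$ is therefore at most
$$3+5\big[(1+10n^{-2})^g-1\big]=3+O(1/n).$$
This bounds its operator norm, and (A2) gives the variance bound.

### 3. Post-processing cost

For a stabilizer target $\psi$, the estimator is a sum over the group $\Lambda$ of its stabilizers that $U$ makes diagonal. Gaussian elimination finds this group, so the cost is $|\Lambda|\,\mathrm{poly}(n)$.

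We have $|\Lambda|=D\sum_{\mathbf b}|\langle\mathbf b|U|\psi\rangle|^4$. Apply (A1) with $t=2$, and expand each window constraint as identity plus swap minus both. A block whose windows all choose the identity, or all choose the swap $\mathbb S$, carries an operator of norm one. Any other block carries $\Delta=\sum_a|aa\rangle\langle aa|$. Its average over $C$ is $(\mathbb 1+\mathbb S-\Delta)/q_i$, of norm at most $2/q_i$. Counting labelings as above gives $\mathbb E|\Lambda|\le3(1+6n^{-4})^g=O(1)$. ∎

## Appendix B: Proof of Proposition 2

We use two known facts. Any permutation of a box of fixed dimension with sides $O(\ell)$ takes $O(\ell)$ layers of nearest-neighbor swaps [22]. Any Clifford unitary on a path of $\ell$ qubits has depth $O(\ell)$ [23].

**Layout.** Put $J=\max(1,\lfloor\kappa/4\rfloor)$ and $m_0=4\log_2n$. Let $h\geq1$ be the least power of two with $h^\nu J^{\nu-1}\ge m_0$. Let $\ell\ge\max(16,h)$ be the least power of two with $m:=h\ell^{\nu-1}\ge m_0$. Then $h=O(d_*)$, $\ell=O(Jh)$ and $m=O(\log n)$.

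Place the data in the bar $\mathbb N\times[\ell]^{\nu-2}\times[h]$, filling one cross-section at a time. Blocks have $m$ consecutive qubits, except that the last absorbs the remainder.

Each block or window is a box with sides $O(\ell)$, possibly with one partial cross-section attached. Any permutation of it has depth $O(\ell)$, using three box permutations and two layers of swaps with the partial section. Hence Clifford gates on disjoint groups of at most $\ell$ of its qubits can be applied together in depth $O(\ell)$: route the groups to consecutive segments of a Hamiltonian path of a box containing them, apply the gates, and route back. We use this only for groups totalling $m$ qubits, and call it a *stage*.

**A 3-uniform gate on $m$ qubits.** Let $s=2^{\lfloor(\log_2\ell)/2\rfloor}$. Then $s^2\le\ell\le s^3$ and $2^s\ge3s$. Factor $m/s=s_1\cdots s_t$ with $s_j\le s$ and $t\le3\nu$.

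Read a string $x$ as the coefficients of a $t$-variate polynomial $f_x$ over $\mathbb F_{2^s}$, of degree less than $s_j$ in variable $j$. Choose sets $E_j\subseteq\mathbb F_{2^s}$ of size $3s_j$ and define
$$\theta(x)=\prod_{p\in E_1\times\dots\times E_t}\theta_p(f_x(p)),$$
where the $\theta_p$ are independent dense phase gates on $s$ bits.

Suppose the multisets in (1) differ. After cancelling common elements, some $x$ differs from every remaining $y$. The polynomial $\prod_y(f_x-f_y)$ is nonzero and has degree less than $3s_j$ in variable $j$, so it is nonzero at some grid point $p$. The evaluated multisets differ there, and the average over $\theta_p$ vanishes. Thus $\theta$ is 3-uniform.

Split each $E_j$ into three sets of size $s_j$. Evaluation on each of the $3^t$ subgrids is an invertible linear map. It takes $t$ stages, one per variable, each applying Vandermonde matrices to groups of $ss_j\le\ell$ bits. For each subgrid, evaluate, apply the phases, and undo the evaluation. This takes $O_\nu(1)$ stages in all and no workspace.

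**Blocks and windows.** These have fewer than $3m$ qubits. Cover all their pairs of qubits by $O(1)$ subsets of size $m$, and apply an independent copy of $\theta$ to each subset. The result is 3-uniform, because triples that agree as multisets on every pair of coordinates agree as multisets. The latter follows from (1) for the dense phase gate, which is a product of one- and two-qubit phases. Treating even and odd windows separately, $U$ has depth $O(\ell)$. This finishes the case $J=1$.

**Teleportation.** For $J\ge2$, complete the last cross-section with idle qubits. Stack copies $0,\dots,2J-2$ of the bar along the last axis, with the data in copy $0$. This uses at most $2n(2J-1)\le\kappa n$ sites. Write $U=U_J\cdots U_1$ with each factor of depth $O(h)$, and proceed as follows.

1. Prepare Bell pairs between corresponding sites of copies $2j-1$ and $2j$.
2. Apply $U_{j+1}$ to copy $2j$, for all $j$ in parallel.
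3. Measure corresponding sites of copies $2j$ and $2j+1$ in the Bell basis, and the last copy in the computational basis.

Steps 1 and 3 are Clifford operations on disjoint columns of $2h$ sites, so the total depth is $O(h)$. The Bell outcomes insert known Pauli operators between the $U_j$. Commuting these to the end flips known output bits, which are corrected classically. ∎

## Appendix C: Proof of Proposition 3

**Area law.** Fix the protocol's classical randomness and consider one shot. Refining outcomes only helps, so its POVM can be taken to be $\{p_\omega D|\phi_\omega\rangle\langle\phi_\omega|\}$, with unit vectors $\phi_\omega$ and $\sum_\omega p_\omega=1$.

Let a region $R$ contain $n_R$ data qubits and have $e_R$ edges between its occupied sites and those outside. A complete record $\omega$ fixes all gates, and each two-qubit gate has operator Schmidt rank at most four. So $\phi_\omega$ has Schmidt rank at most $2^{b_R}$ across $R$, where $b_R=2de_R$.

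Tile the lattice by cubes of side $w=\lceil8\nu d\kappa\rceil$. A random shift cuts each of the at most $\nu\kappa n$ occupied edges with probability $1/w$. Some shift therefore has $\sum_Rb_R\le n/2$. Since $\sum_Rn_R=n$ and $n_R\le w^\nu$, at least $n/(2w^\nu)$ cubes satisfy $n_R>b_R$. Every cube has $b_R\le b:=4\nu dw^{\nu-1}$.

**Overlap with random product states.** Let $|\alpha\rangle$ be a product of independent uniform single-qubit stabilizer states. We claim that
$$\mathbb E_\alpha\sqrt D\,|\langle\alpha|\phi_\omega\rangle|\le\xi:=\exp\Big(-\frac{n\,6^{-b-1}}{16w^\nu}\Big).\tag{C1}$$
Contract the qubits successively with $\sqrt2\langle\alpha_i|$. A contraction preserves the expected squared norm, so it does not increase the expected norm. It also does not increase Schmidt ranks.

In a cube with $n_R>b_R$, first contract all but $t=b_R+1$ data qubits. The normalized reduced state $\varrho$ of the remaining ones has rank at most $2^{t-1}$. Contracting them multiplies the norm by $\sqrt V$, where $V=2^t\langle\alpha|\varrho|\alpha\rangle\le2^t$ has mean one. Writing $|P|$ for the Pauli weight,
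$$\operatorname{Var}V=\sum_{P\ne\mathbb 1}3^{-|P|}\operatorname{tr}(\varrho P)^2\ge3^{-t}(2^t\operatorname{tr}\varrho^2-1)\ge3^{-t}.$$
It follows that
$$1-\mathbb E\sqrt V=\tfrac12\mathbb E(1-\sqrt V)^2\ge\frac{\operatorname{Var}V}{2(1+2^{t/2})^2}\ge\frac{6^{-t}}8 .$$
Multiplying these conditional bounds over the cubes proves (C1).

**The hard instance.** Choose a uniform product Pauli basis and two distinct uniform vectors $|x\rangle,|y\rangle$ in it. The states $\psi_\pm=(|x\rangle\pm|y\rangle)/\sqrt2$ are orthogonal stabilizer states. With target $\psi_+$, the protocol must distinguish the inputs $\psi_+$ and $\psi_-$.

The total variation distance in one shot is at most $\sum_\omega p_\omega D|\langle x|\phi_\omega\rangle||\langle y|\phi_\omega\rangle|$. Averaged over independent $x,y$ in a fixed basis, this becomes $\sum_\omega p_\omega\mu_\omega^2$, where $\mu_\omega=\mathbb E_x\sqrt D|\langle x|\phi_\omega\rangle|\le1$. By (C1), its average over bases is at most $\xi$. Conditioning on $x\ne y$ costs at most a factor two.

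So $N$ shots give average distance at most $2N\xi$, whereas success requires $1/3$. Thus $N\ge1/(6\xi)$. Since $w\le b=O_\nu(d^\nu\kappa^{\nu-1})$, the proposition follows. ∎

## Appendix D: Details on the zero-depth protocol

### 1. Proof of Lemma 1

We may assume that some $\psi$ satisfies the hypothesis. Then (3) gives $\dim(A+\mathcal Z_{\bar I})\ge n-K$.

**Finding the likely syndromes.** Let $R_\chi$ be the joint eigenprojectors of $A$, indexed by syndromes. Each is an average of signed Pauli strings in $A$. Measuring a uniform element of $A$, qubit by qubit, thus gives a $\pm1$-valued unbiased estimator of every $\operatorname{tr}(\rho R_\chi)$.

The stated number of shots estimates all of them within $\delta/4$. Let $\Omega$ contain the syndromes with estimate at least $3\delta/4$. Then $|\Omega|\le2/\delta$, and all other syndromes have probability at most $\delta$. Put $Q=\sum_{\chi\in\Omega}R_\chi$ and $E=\Pi_I(\psi)1_F$.

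**Replacing $E$ by $QEQ$.** Let $R$ project onto the eigenspace of $A\cap L_I(\psi)$ containing $\psi$. Then $E\preceq R$, and $R$ is a sum of at most $2^K$ of the $R_\chi$. Hence
$$\|E(\mathbb 1-Q)\sqrt\rho\|_2^2\le\operatorname{tr}[\rho R(\mathbb 1-Q)]\le2^K\delta .$$
Both $\|E\sqrt\rho\|_2$ and $\|EQ\sqrt\rho\|_2$ are at most one, so
$$|\operatorname{tr}(\rho E)-\operatorname{tr}(\rho QEQ)|\le2\sqrt{2^K\delta}=\eta .$$
If $\Omega$ is empty, the zero estimator suffices.

**Estimating $QEQ$.** This operator commutes with $\mathcal Z_{\bar I}$, and so does $Q$. It therefore equals $\sum_zE'_z\otimes|z\rangle\langle z|$, with $E'_z\succeq0$ and $\operatorname{tr}E'_z\le1$. Its Pauli support lies in
$$G=\{u\in M_I:\operatorname{syn}(u)\in\Omega+\Omega\},$$
since $QP_uQ=0$ for other syndromes. The set $G$ does not depend on $\psi$ or $F$.

The set $G$ is a union of at most $|\Omega|^2$ cosets of $(A+\mathcal Z_{\bar I})^\perp$. That space contains $\mathcal Z_{\bar I}$ and has dimension at most $n+K$. So $G=G_I\times\mathcal Z_{\bar I}$, where $G_I$ is a set of at most $2^{|I|+K+2}\delta^{-2}$ strings on $I$.

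Draw $v\in G_I$ uniformly. Measure $P_v$ qubit by qubit, with product outcome $y$, and measure $Z$ on $\bar I$, with outcome $z$. As in direct fidelity estimation [5],
$$|G_I|\,2^{-|I|}\,y\operatorname{tr}(P_vE'_z)\tag{D1}$$
has mean $\operatorname{tr}(\rho QEQ)$. Its modulus is at most $2^{K+2}\delta^{-2}$. ∎

### 2. Proof of Lemma 2

Put $\beta=\epsilon^2/64$. Scan $\mathcal A$ in order of non-increasing group dimension. Suppose $\Pi^1,\dots,\Pi^t$ have been selected. For the current $\Pi$, let
$$F=\{z:\operatorname{tr}(\Pi_z\Pi^j_z)\le\beta\text{ for all }j\le t\}.$$
Select $\Pi$ if the estimate of $\operatorname{tr}(\rho\Pi1_F)$ is at least $3\epsilon/8$. The tests are all operators arising in this way with $t\le r$.

**Length of the list.** Let $E^1,\dots,E^t$ be the tests that led to selections. Each has true expectation at least $\epsilon/4$. For each $z$, their nonzero blocks project onto unit vectors with pairwise overlaps at most $\sqrt\beta=\epsilon/8$. Bounding the Gram matrix gives
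$$t\epsilon/4\le\Big\|\sum_jE^j\Big\|_\infty\le1+t\epsilon/8 .$$
So $t\le r$ after every selection. By induction, only the listed tests are ever used.

**Covering.** Let $\psi$ be heavy, and consider the moment when $\Pi=\Pi_I(\psi)$ is scanned. Suppose every selected group $L^j$ is at distance more than $k$ from $L_I(\psi)$. Since $L^j\subseteq M_I$ and $\dim L^j\ge\dim L_I(\psi)$,
$$\langle\psi|\Pi^j|\psi\rangle\le\frac{|L^j\cap L_I(\psi)|}{|L^j|}\le2^{-k/2}.$$
Let $\mu$ be the distribution of $z$ in the state $\psi$. The conditional state on $I$ is $\Pi_z$, so the left side equals $\mathbb E_{z\sim\mu}\operatorname{tr}(\Pi_z\Pi_z^j)$. For $E=\Pi1_F$, Markov's inequality gives
$$\|\psi-E\psi\|^2=\mu(F^c)\le r2^{-k/2}/\beta\le\epsilon/16 .$$
Therefore
$$\sqrt\epsilon\le\|\sqrt\rho\,\psi\|\le\sqrt{\operatorname{tr}(\rho E)}+\sqrt\epsilon/4 .$$
Thus $\operatorname{tr}(\rho E)\ge9\epsilon/16$, and $\Pi$ itself is selected. ∎

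### 3. Proof of Lemma 3

(i) Choose a set $B$ of $\dim A$ coordinates onto which $A$ projects bijectively. The new frame uses $X$ on $B$ and $Z$ elsewhere. Let $L_0=L_\emptyset(\psi)$ in the old frame.

Consider the stabilizers of $\psi$ that are diagonal in the new frame. Their $X$-parts are supported on $B$ and commute with $A\cap L_0$, so they span dimension at most $\dim A-\dim(A\cap L_0)$. Those with zero $X$-part form a subspace of $L_0$ that vanishes on $B$ and hence meets $A$ trivially. Its dimension is at most $\dim L_0-\dim(A\cap L_0)$. The two bounds add up to $\operatorname{dist}(A,L_0)\le k$.

(ii) We have $L_I\cap L_{I'}=L_\emptyset$. By (3), $L_I+L_{I'}$ has dimension at least $|I|+|I'|-k$. It lies in $L_{I\cup I'}$, which has dimension at most $|I|+|I'|+k$. So $A+A'$ is within distance $c=4k+2$ of $L_{I\cup I'}$.

In particular, $A+A'$ has an isotropic subspace of codimension at most $c$. The symplectic form on $A+A'$ thus has rank at most $2c$. Its radical is therefore within distance $3c=K$ of $L_{I\cup I'}$. ∎

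### 4. Proof of Theorem 2

The case $n=1$ is single-qubit tomography, so let $n\ge2$.

**Correctness.** Assume that all estimates have the required accuracy, and let $\psi$ be heavy. By Lemmas 2 and 3(i), one of the frames has $\dim L_\emptyset(\psi)\le k$. In that frame, (3) puts $L_{\{i\}}(\psi)$ within distance $k+1$ of the zero subspace.

Now proceed up the tree. Lemma 3(ii) shows that $\Pi_I(\psi)\in\mathcal A$ at each internal node. Lemma 2 then gives a list member within distance $k$ of $L_I(\psi)$. At the root, $\psi$ has a track.

Consequently, a target with no track has fidelity below $\epsilon$, and returning zero has bias below $\epsilon$. For a target with a track, use (D1) times the number of tracks when that track is drawn, and zero otherwise. By Lemma 1 the bias is at most $\epsilon$. The modulus is $\mathrm{poly}(1/\epsilon)$ because $2^K=\mathrm{poly}(1/\epsilon)$.

**Shots and rounds.** Step 1 has $2^{O(rn^2)}$ diagonal tests, so $O(rn^2/\epsilon^2)$ shots suffice.

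At an internal node, at most $2^{O(nK)}$ signed groups lie within distance $K$ of each radical. The logarithm of the number of tests is thus $n\,\mathrm{poly}(1/\epsilon)$. The tests are fixed before the fresh shots are taken. By Lemma 1 and Hoeffding's inequality, $n\,\mathrm{poly}(1/\epsilon)$ shots estimate all of them within $\epsilon/8$, except with probability $2^{-2n}/(4r)$.

There are fewer than $rn$ internal nodes. Giving Steps 1 and 4 failure probability $2^{-n}/4$ each, the total cost is $n^2\,\mathrm{poly}(1/\epsilon)$ shots and the total failure probability is at most $2^{-n}$. Each level of the trees takes two rounds, and Steps 1 and 4 take one each.

**Computation.** At the root, (D1) requires
$$\langle\psi|QP_vQ|\psi\rangle=\sum_{\chi\in\Omega:\ \chi+\operatorname{syn}(v)\in\Omega}\langle\psi|P_vR_\chi|\psi\rangle .$$
This is a sum of $\mathrm{poly}(1/\epsilon)$ stabilizer inner products, each computable with its phase in polynomial time [24]. The track is found by Gaussian elimination. The calibration itself scans at most $2^{O(n^2)}$ candidates per node. ∎
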